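# Blind deconvolution when the errors happen to be normal: sharp rates and the size of the error sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on the $s$-th derivative of a density $\varphi$ in a known Sobolev ball of order $p>s$. The data are $n$ observations contaminated by errors of unknown law and $m$ draws of the error. For errors of Gaussian type the minimax squared risk is $(\log n)^{-(p-s)}+(\log m)^{-(p-s)}$, so $m$ must be a power of $n$ to recover the known-error rate. We determine how far this can be improved when the errors are in fact normal, and $\varphi$ is sub-Gaussian with a characteristic function that obeys a lower bound away from the real axis. A confidence set that is valid for every error density then has squared diameter of order $m^{-\min(1,(p-s)/4)}$ when $m\le(\log n)^2$. For larger $m$ the rate passes through infinitely many phases, governed alternately by $n$ and by $m$. It equals the known-error rate if and only if $\log m\gtrsim(\log\log n)^2$. When the constants defining the class are large enough, we prove matching worst-case lower bounds for confidence sets and for local minimax estimation.

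*Keywords:* Blind deconvolution, Hilbert scale, Honest confidence set, Lower bound, Cramér's theorem, Zeros of characteristic functions

*JEL classifications:* Primary C14; secondary C13

## 1 Introduction

In the measurement error model $Y=X+\varepsilon$, with $X$ and $\varepsilon$ independent, the density $\varphi$ of $X$ solves

$$r=f\star\varphi, \tag{1.1}$$

where $r$ and $f$ are the densities of $Y$ and $\varepsilon$. The problem is called blind when $f$ is unknown. We observe two independent iid samples, $Y_1,\dots,Y_n$ from $r$ and $\varepsilon_1,\dots,\varepsilon_m$ from $f$.

Johannes, Van Bellegem, and Vanhems (2009), henceforth JVV, treat (1.1) as an inverse problem with an unknown operator, and point out that their model allows normal variables. Let $\varphi$ have $p$ square integrable derivatives and put $q=p-s$. For normal errors, their Proposition 3.3(ii) bounds the risk for $\varphi^{(s)}$ by a multiple of

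$$(\log n)^{-q}+(\log m)^{-q}. \tag{1.2}$$

Johannes (2009) shows that (1.2) is minimax over a class of super smooth error laws. He concludes that $m$ must grow like a power of $n$ for the estimation of $f$ to be negligible.

This paper asks whether that cost is real at the normal law itself. There is a reason to doubt it. Both factors in (1.1) are probability densities, so light tails of $r$ force light tails of each factor. The large sample thus restricts $f$, and the error sample only has to choose among the remaining factorizations of $r$.

We compute the size of this effect for sub-Gaussian signals whose characteristic function is not too small away from the real axis (Assumption 2.2). The assumption holds for every compactly supported density that is polynomial near the two ends of its support, whatever its shape in between. Put $L=\log n$ and

$$\Omega=\min\Big\{L,\ \min_{\ell\ge1}\max\big(\ell\,m^{1/(2\ell+2)},\ L^{1-1/\ell}\big)\Big\},\qquad \psi_{n,m}=\frac1m+\Omega^{-q}, \tag{1.3}$$

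where $\ell$ runs over the integers. For such signals and normal errors, the sharp rate is $\psi_{n,m}$. It differs from (1.2) in three ways.

First, it is polynomial in $m$ as long as $m\le(\log n)^2$. Second, it reaches $(\log n)^{-q}$ exactly when $\log m\gtrsim(\log\log n)^2$, whereas (1.2) requires $\log m\gtrsim\log n$. Third, it is not of the order of any sum of a function of $n$ and a function of $m$.

Our procedure does not assume normality. The rate is attained by the diameter of a confidence set that has finite-sample coverage for every error density and every $\varphi$ in the Sobolev ball. No confidence set does better in the worst case over the class, even if it need only be valid under a logarithmic link condition. Without the condition away from the real axis, the term $(\log m)^{-q}$ returns.

Section 2 states the assumptions and discusses earlier work. Section 3 gives the upper bounds. Section 4 gives the lower bounds and two applications. The longer proofs are in the Appendix.

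## 2 Structural assumptions

### 2.1 Hilbert scale and a priori regularity

For a function or a finite measure $g$, write

$$\mathcal Fg(z)=\int e^{izx}g(dx),\qquad \|g\|_a^2=\frac1{2\pi}\int(1+t^2)^a|\mathcal Fg(t)|^2dt,\qquad\|g\|=\|g\|_0 .$$

We fix an integer $s\ge0$ and a real $p>s$, and we take $n,m\ge3$. The centred normal density with variance $v$ is $\gamma_v$, and $\gamma=\gamma_1$.

**Assumption 2.1.** *The functions $\varphi$ and $f$ are probability densities, and $\|\varphi\|_p\le\rho$.*

Let $\Theta$ be the set of such pairs $\theta=(\varphi,f)$. The constants $p$ and $\rho$ are known. Our procedures use no other information.

### 2.2 A condition in the complex plane

The improvement occurs at the following signals.

**Assumption 2.2.** *For a constant $A\ge1$, the density $\varphi_0$ satisfies*

*(i) $\int e^{yx}\varphi_0(x)dx\le e^{A(1+y^2)}$ for all real $y$;*

*(ii) $|\mathcal F\varphi_0(z)|\ge e^{-A|z|^2}$ whenever $|z|>1$ and $|\operatorname{Im}z|\ge A|z|/\log|z|$.*

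Part (ii) confines the large zeros of $\mathcal F\varphi_0$ to directions close to the real axis. It only concerns $|z|\ge e^A$.

**Example 2.1.** Let $\varphi_0$ be supported in $[x_0,x_1]$ and equal to nonzero polynomials on $[x_0,x_0+\tau]$ and on $[x_1-\tau,x_1]$. For $\operatorname{Im}z\ge1$,

$$e^{-izx_0}\mathcal F\varphi_0(z)=\sum_j\varphi_0^{(j)}(x_0+)(i/z)^{j+1}+O(e^{-\tau\operatorname{Im}z}).$$

If $A$ is large, the first nonzero term dominates in the region of (ii). The lower half-plane is handled with $x_1$. So Assumption 2.2 holds, with a constant $A$ that does not depend on the values of $\varphi_0$ on $(x_0+\tau,x_1-\tau)$.

These densities are dense among all densities of finite norm $\|\cdot\|_p$. Indeed, approximate by a smooth compactly supported density and mix in a little of a wider symmetric beta density with a large integer exponent. The constant $A$ is not uniform over this dense set. □

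**Example 2.2.** Finite mixtures of normal densities with a common variance satisfy Assumption 2.2, because one extreme component dominates when $|\operatorname{Im}z|$ is large. □

Let $\Theta_0$ be the set of pairs $(\varphi_0,\gamma)\in\Theta$ with $\varphi_0$ satisfying Assumption 2.2. Any other fixed normal error law reduces to $\gamma$ by an affine change of variables, which affects only constants. Define

$$d(\theta,\theta')=\sqrt n\,\|f\star\varphi-f'\star\varphi'\|_{-1}+\sqrt m\,\|f-f'\|_{-1},$$

$$\Theta_{n,m}=\{\theta\in\Theta:\ d(\theta,\theta_0)\le1\text{ for some }\theta_0\in\Theta_0\}.$$

Thus $\Theta_{n,m}$ consists of the pairs within sampling error of $\Theta_0$. They need not have normal errors or any finite moment.

### 2.3 Link condition

For the lower bounds we use the smaller model $\Theta^{\rm link}$ of pairs in $\Theta$ such that

$$\tfrac12e^{-t^2}\le|\mathcal Ff(t)|\le e^{-t^2/4}\qquad\text{for all real }t. \tag{2.1}$$

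For $|t|\ge1$, this gives the link condition (3.1) of JVV with $\kappa^2(x)=|\log x|^{-q}$. It also implies the super smooth condition (3.5) of Johannes (2009), with $a=1$.

### 2.4 Connection with the literature

Neumann (1997) found the cost of an error sample for ordinary smooth errors. The super smooth case is in Johannes (2009, Corollaries 4.8 and 4.9) and in JVV. Comte and Lacour (2011) give data-driven estimators. Kato and Sasaki (2018) construct asymptotic confidence bands, and require $m/n\to\infty$ for super smooth errors. All these methods divide by the empirical characteristic function of the errors. Butucea and Matias (2005) instead assume that the error law is known up to scale. Our results are local to $\Theta_0$, so they do not contradict the global optimality of (1.2).

| Setting | Sharp squared rate | Known-error rate if and only if |
|---|---|---|
| Global, errors of Gaussian type (Johannes, 2009) | $(\log n)^{-q}+(\log m)^{-q}$ | $\log m\gtrsim\log n$ |
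| At normal errors, Assumption 2.2 (Theorems 3.2 and 4.2) | $m^{-1}+\Omega^{-q}$ | $\log m\gtrsim(\log\log n)^2$ |
| At normal errors and a normal signal (Proposition 4.5) | $m^{-1}+(\log n)^{-q}$ | $m\gtrsim(\log n)^q$ |

*Table 1: The required size of the error sample.*

Several tools come from earlier work. The truncation in Lemma A.1 is the method of Sapogov (1951) for the stability of Cramér's theorem; see Linnik and Ostrovskii (1977). Bobkov, Chistyakov, and Götze (2015) combine it with saddle-point inversion, a classical technique that we also use. Newman (1975) showed that when all zeros are real, the higher even cumulants are power sums without cancellation. Lemma A.2 is a quantitative form of that idea. The two-point argument for confidence sets follows Low (1997).

Sapogov's theorem concerns a nearly normal sum. Here the sum may be far from normal, and zeros can pass from one factor to the other. To our knowledge, the resulting inequality with two accuracies, and the construction showing that it is sharp, are new.

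## 3 Upper bounds

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p,s,\rho,A$ and on the confidence level.

### 3.1 A stability inequality

**Theorem 3.1.** *For all $\theta_0=(\varphi_0,\gamma)\in\Theta_0$ and $\theta=(\varphi,f)\in\Theta$,*

$$\|\varphi^{(s)}-\varphi_0^{(s)}\|^2\le C\,\{1+d(\theta,\theta_0)\}^{2+2q}\,\psi_{n,m}.$$

The proof is in Appendix A.1. Its idea is as follows. After truncation, the large sample forces the zeros of $\mathcal Ff$ in a disc of radius $R\asymp\sqrt L$ to lie near the real axis. For even $k\ge4$, the $k$-th Taylor coefficient of $\log\mathcal Ff$ is then a power sum without cancellation, up to an error $O(R^{2-k})$. The error sample shows that this coefficient is small, which pushes every zero far from the origin. The best choice of $k=2\ell+2$ gives (1.3).

### 3.2 Risk bound and confidence set

Let $\hat r$ and $\hat f$ be the two empirical measures, and put

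$$J(\theta)=\sqrt n\,\|f\star\varphi-\hat r\|_{-1}+\sqrt m\,\|f-\hat f\|_{-1}.$$

Choose $\hat\theta\in\Theta$ with $J(\hat\theta)\le\inf_\Theta J+1$, and let $\hat\varphi$ be its first component. For $\alpha\in(0,1/4]$, define

$$\hat{\mathcal C}=\Big\{\varphi^{(s)}:\ (\varphi,f)\in\Theta\text{ and }J(\varphi,f)<2+\sqrt{2\log(2/\alpha)}\ \text{ for some }f\Big\}.$$

Diameters are taken in $L^2$. The contrast $J$ is continuous in the separable metric $\|\varphi-\varphi'\|_p+\|f-f'\|_{L^1}$. Hence $\hat\theta$ can be chosen measurable, and $\operatorname{diam}\hat{\mathcal C}$ is measurable.

**Theorem 3.2.** *(i) For every $\theta\in\Theta$, $P_\theta(\varphi^{(s)}\in\hat{\mathcal C})\ge1-\alpha$.*

*(ii) For every $\theta\in\Theta_{n,m}$,*

$$\mathbb E_\theta\|\hat\varphi^{(s)}-\varphi^{(s)}\|^2+\mathbb E_\theta(\operatorname{diam}\hat{\mathcal C})^2\le C\,\psi_{n,m}.$$

*(iii) For every $\theta\in\Theta^{\rm link}$, the same sum is at most $C$ times (1.2).*

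*Proof.* We have $\mathbb E\|\hat f-f\|_{-1}^2\le1/(2m)$. Changing one observation changes $\|\hat f-f\|_{-1}$ by at most $1/m$. The same holds for $\hat r$, with $n$ in place of $m$. The bounded differences inequality (McDiarmid, 1989) therefore gives

$$P_\theta\{J(\theta)\ge2+2x\}\le2e^{-2x^2}.$$

This proves (i) and bounds every moment of $J(\theta)$.

Since $d(\theta,\theta')\le J(\theta)+J(\theta')$, both $\hat\theta$ and every pair contributing to $\hat{\mathcal C}$ lie within distance $C+2J(\theta)$ of $\theta$. For (ii), take $\theta_0\in\Theta_0$ with $d(\theta,\theta_0)\le1$. Apply Theorem 3.1 to $\theta$ and to each of these pairs.

For (iii), note that $\|f\star(\varphi'-\varphi)\|_{-1}\le d(\theta,\theta')/\sqrt{n\wedge m}$. Use this bound and (2.1) for $t^2\le\frac14\log(n\wedge m)$, and the Sobolev bound for the other frequencies. □

**Remark 3.1.** These procedures establish what is statistically attainable. We do not provide an efficient algorithm for computing them.

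## 4 Lower bounds

### 4.1 Main result

Let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. Call $\theta_0,\theta_1\in\Theta^{\rm link}$ *close* if

$$nH^2(f_0\star\varphi_0,f_1\star\varphi_1)+mH^2(f_0,f_1)\le1/16 .$$

Their *separation* is $\Delta=\|\varphi_0^{(s)}-\varphi_1^{(s)}\|^2$. Call a confidence set *honest* if it covers $\varphi^{(s)}$ with probability at least $3/4$ at every point of $\Theta^{\rm link}$.

**Lemma 4.1.** *If $\theta_0$ and $\theta_1$ are close, then $d(\theta_0,\theta_1)\le1$. Every estimator has risk at least $\Delta/16$ at one of them. Every honest set $\mathcal C$ satisfies $\mathbb E_{\theta_0}(\operatorname{diam}\mathcal C)^2\ge\Delta/4$.*

*Proof.* The first claim follows from $\|g-g'\|_{-1}\le\|g-g'\|_{L^1}/\sqrt2\le\sqrt2H(g,g')$. The two laws of the data are within $1/4$ in total variation, so the usual reduction to testing gives the second claim. Finally, under $\theta_0$ an honest set contains both derivatives with probability at least $1-\frac14-\frac14-\frac14$. □

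We use two elementary close pairs. In both, $\theta_0=(\gamma_v,\gamma)$, and $\rho$ is large in terms of $p$ and $v$.

**Example 4.1.** (i) Shift the signal by $\tau=1/(4\sqrt m)$ and the error by $-\tau$. The convolution is unchanged and $H^2(f_0,f_1)\le\tau^2/4$. The separation is at least $c/m$.

(ii) For large $\omega$, let $\varphi_{v,\omega}$ be the density proportional to $\gamma_v(x)(1+\omega^{-p}\cos\omega x)$. Its transform has Gaussian bumps of height of order $\omega^{-p}$ at $\pm\omega$. Hence $\|\varphi_{v,\omega}\|_p\le C$ and $\|\varphi_{v,\omega}^{(s)}-\gamma_v^{(s)}\|^2\ge c\omega^{-2q}$. Conditioning one normal summand on the sum gives

$$\|\gamma_{v'}\star\varphi_{v,\omega}-\gamma_{v+v'}\|_{L^1}\le2\exp\Big(-\frac{vv'\omega^2}{2(v+v')}\Big). \tag{4.1}$$

With $\omega^2=CL$, the pair $\theta_1=(\varphi_{v,\omega},\gamma)$ is close to $\theta_0$. The separation is at least $cL^{-q}$. □

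**Theorem 4.2.** *There are $A_0$, $\rho_0$ and $n_0$, depending only on $p$ and $s$, such that the following holds for $A\ge A_0$, $\rho\ge\rho_0$, $n\ge n_0$ and $m\ge3$. Every honest set $\mathcal C$ and every estimator $\tilde\varphi_s$ satisfy*

$$\sup_{\theta\in\Theta_0}\mathbb E_\theta(\operatorname{diam}\mathcal C)^2\ge c\,\psi_{n,m},\qquad\sup_{\theta\in\Theta_{n,m}\cap\Theta^{\rm link}}\mathbb E_\theta\|\tilde\varphi_s-\varphi^{(s)}\|^2\ge c\,\psi_{n,m}.$$

*Proof.* By Lemma 4.1, it suffices to find close pairs with $\theta_0\in\Theta_0$ and separations of order $1/m$ and $\Omega^{-q}$. Example 4.1(i), with $v=1$, gives the first. Let $D$ be the constant of Proposition A.3. If $\Omega>L/D$, Example 4.1(ii) gives the second. If $\Omega\le L/D$, Proposition A.3 gives it. □

The construction in Proposition A.3 moves four nearly real zeros from $\mathcal F\varphi$ to $\mathcal Ff$. It hides the transfer by cancelling its effect on the first $2\ell+1$ cumulants. The main work is to keep both factors nonnegative.

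**Remark 4.1.** The least favourable signal depends on $n$ and $m$, and a particular signal may admit a faster rate (see Section 4.3). The alternatives satisfy (2.1). We do not claim the lower bound under the narrower condition $|\mathcal Ff|^2\asymp e^{-t^2}$ of JVV's Proposition 3.3(ii), which fixes the constant in the exponent. The upper bounds apply there as well.

Normal errors and light tails are not enough on their own.

**Proposition 4.3.** *Let $\rho$ be large in terms of $p$. For all $n$ and $m$ there is $\theta_0=(\varphi_0,\gamma)\in\Theta$, satisfying Assumption 2.2(i) with $A=1$, at which every honest set has $\mathbb E_{\theta_0}(\operatorname{diam}\mathcal C)^2\ge c(\log m)^{-q}$.*

*Proof.* Take $\varphi_0=\varphi_{1/2,\omega}$ with $\omega^2=C\log m$, and $\theta_1=(\gamma_{1/2},\gamma_{1/2}\star\varphi_0)$. The two convolutions coincide. Condition (2.1) holds because $\frac12e^{-t^2/4}\le\mathcal F\varphi_0\le1$. The pairs are close by (4.1), and Lemma 4.1 applies. □

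### 4.2 Application 1: The size of the error sample

**Proposition 4.4.** *(i) If $m\le L^2$, then $\psi_{n,m}\asymp m^{-\min(1,q/4)}$.*

*(ii) For a sequence $m=m_n$, we have $\psi_{n,m}=O(L^{-q})$ if and only if $\liminf_n\log m/(\log L)^2>0$.*

*(iii) There are no nonnegative sequences $u_n$ and $v_m$ with $\psi_{n,m}\asymp u_n+v_m$.*

*Proof.* (i) In (1.3), the term $\ell=1$ equals $m^{1/4}$, and all other terms are at least $L^{1/2}$.

(ii) Suppose $\log m\ge c(\log L)^2$. If $\ell m^{1/(2\ell+2)}\le L$, then $\ell\ge(c/4)\log L$, so $L^{1-1/\ell}\ge e^{-4/c}L$. Thus $\Omega\asymp L$, and also $1/m=O(L^{-q})$. Conversely, suppose $\log m=o((\log L)^2)$ along a subsequence. For $\ell=\lceil\log m/\log L\rceil=o(\log L)$, both entries of the maximum in (1.3) are $o(L)$.

(iii) Letting $m\to\infty$ would give $u_n\lesssim L^{-q}$. Letting $n\to\infty$ would give $v_m\lesssim m^{-\min(1,q/4)}$. The choice $m\asymp L^{\max(4,q)}$ would then contradict (ii). □

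For $m\asymp L^\beta$ with $\beta$ fixed, Table 2 lists the phases. Enlarging $m$ and enlarging $n$ take turns in improving $\Omega$.

| Range of $\beta$ | Order of $\Omega$ |
|---|---|
| $(0,2]$ | $m^{1/4}$ |
| $[2,3]$ | $(\log n)^{1/2}$ |
| $[3,4]$ | $m^{1/6}$ |
| $[4,16/3]$ | $(\log n)^{2/3}$ |
| $[2\ell-2/\ell,\ 2\ell]$ | $m^{1/(2\ell+2)}$ |
| $[2\ell,\ 2\ell+2-2/(\ell+1)]$ | $(\log n)^{\ell/(\ell+1)}$ |

*Table 2: The phases of $\Omega$.*

### 4.3 Application 2: A normal signal

When the signal is also normal, there are no zeros to transfer.

**Proposition 4.5.** *Fix $v>0$ and let $\rho$ be large in terms of $p$ and $v$. Replace $\Theta_0$ by the single pair $(\gamma_v,\gamma)$. Then Theorems 3.1, 3.2(ii) and 4.2 hold with $m^{-1}+(\log n)^{-q}$ in place of $\psi_{n,m}$, with constants that also depend on $v$.*

The lower bounds follow from Example 4.1. The upper bounds are proved at the end of Appendix A.1.

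## A Technical appendix

### A.1 Proof of Theorem 3.1

**Reductions.** We allow real $n,m\ge3$. It suffices to prove the bound $C\psi_{n,m}$ under the conditions

$$\|f\star\varphi-\gamma\star\varphi_0\|_{-1}\le n^{-1/2},\qquad\|f-\gamma\|_{-1}\le\delta:=m^{-1/2}. \tag{A.1}$$

To see this, put $\lambda=1+d(\theta,\theta_0)$. Then (A.1) holds for $n'=n/\lambda^2$ and $m'=m/\lambda^2$. If $n',m'\ge3$, then $L\le(1+2\log\lambda)\log n'\le\lambda^2\log n'$, so $\psi_{n',m'}\le\lambda^{2+2q}\psi_{n,m}$. Otherwise $\lambda^{2+2q}\psi_{n,m}\ge c$, and the trivial bound $4\rho^2$ suffices.

We may further assume $m_0\le m\le\sqrt n$, with $m_0$ a large constant. Indeed, $\Omega\ge\min(L,\frac14\log m)$, so the value $m=\sqrt n$ already gives the order $L^{-q}$. Bounded values of $m$ are again covered by $4\rho^2$.

Let $X\sim\varphi$ and $\varepsilon\sim f$ be independent. Let $G$ and $F$ be the entire characteristic functions of $X^*=X1\{|X|\le N\}$ and $\varepsilon^*=\varepsilon1\{|\varepsilon|\le N\}$. Put $G_0(z)=\mathcal F\varphi_0(z)e^{-z^2/2}$.

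**Lemma A.1.** *There are $N=C_1\sqrt L$ and $R=c_1\sqrt L$, with $(A+1)R^2\le L/16$, such that:*

*(i) $P(|X|>N)+P(|\varepsilon|>N)\le2n^{-1/3}$, and $\mathbb Ee^{y|\varepsilon^*|}\le C_y$ for each fixed $y>0$;*

*(ii) $|G(z)F(z)-G_0(z)|\le n^{-1/8}$ for $|z|\le R$;*

*(iii) every zero $z$ of $F$ with $1<|z|\le R$ satisfies $|\operatorname{Im}z|<A|z|/\log|z|$.*

*Proof.* Let $\chi_x$ equal one on $[-x,x]$, vanish outside $[-x-1,x+1]$, and be linear in between. Its Sobolev norm satisfies $\|\chi_x\|_1^2\le2x+4$. Let $Y=X+\varepsilon$ and $Y_0\sim\gamma\star\varphi_0$. Testing (A.1) against these functions gives $P(|\varepsilon|\le3)\ge1/2$ and

$$P(|Y|>x+1)\le P(|Y_0|>x)+\sqrt{(2x+4)/n}.$$

Assumption 2.2(i) gives $P(|Y_0|>x)\le Ce^{-cx^2}$.

By independence, $P(|X|>x+3)\le2P(|Y|>x)$. Hence $P(|X|\le x_0)\ge1/2$ for a constant $x_0$, and then $P(|\varepsilon|>x+x_0)\le2P(|Y|>x)$. Therefore

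$$P(|X|>x)+P(|\varepsilon|>x)\le Ce^{-cx^2}+n^{-1/3},\qquad0\le x\le L.$$

Choose $C_1$ so that both $Ce^{-cN^2}$ and $P(|Y_0|>N)$ are at most $n^{-1/3}$. Part (i) follows by integrating the tail, since $\sup_nn^{-1/3}e^{yN}<\infty$.

For (ii), apply the test function $e^{izx}\chi_{2N}(x)$ in turn to $X^*+\varepsilon^*$, $Y$ and $Y_0$. Using (i), (A.1) and the Cauchy–Schwarz inequality, we get

$$|GF-G_0|\le Cn^{-1/3}e^{3N|z|}+Cn^{-1/2}\sqrt N(1+|z|)e^{3N|z|}+Cn^{-1/6}e^{C|z|^2}.$$

This is at most $n^{-1/8}$ on $|z|\le R$ if $c_1$ is small and $n$ is large.

For $|z|\le R$ in the region of Assumption 2.2(ii), we have $|G_0(z)|\ge n^{-1/16}$. Together with (ii), this proves (iii). □

Let $z_i$ be the zeros of $F$ in $|z|<R$, counted with multiplicity, and let $b=\min(R,\min_i|z_i|)$. On $|z|<b$ write

$$F(z)=e^{-z^2/2+h(z)},\qquad h(z)=\sum_{j\ge1}h_jz^j .$$

The Poisson–Jensen formula gives the $j$-th Taylor coefficient of $\log F$ as

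$$-\frac1j\sum_i\big(z_i^{-j}-\bar z_i^{\,j}R^{-2j}\big)+\frac1{\pi R^j}\int_0^{2\pi}\log|F(Re^{i\vartheta})|\,e^{-ij\vartheta}d\vartheta .$$

We have $F(0)=1$ and $|F(z)|\le e^{N|z|}$. By Jensen's formula there are at most $eNR$ zeros $z_i$, and the mean of $|\log|F||$ on the circle is at most $2NR$. Hence, for a constant $C_0\ge1$,

$$\Big|h_j+\frac1j\sum_iz_i^{-j}\Big|\le C_0R^{2-j},\qquad j\ge1. \tag{A.2}$$

Put $F_1(t)=F(t)-e^{-t^2/2}$. By (A.1), Lemma A.1(i) and $n^{-1/3}\le\delta$,

$$\|F_1\|_{L^2[-a,a]}\le Ca\delta\quad(a\ge1),\qquad\sup_{t\in\mathbb R}|F_1'(t)|\le C. \tag{A.3}$$

The functions $F$ form a normal family by Lemma A.1(i). By (A.3), their only limit as $m\to\infty$ is $e^{-z^2/2}$, which has no zeros. Thus $b$ exceeds any prescribed constant once $m_0$ is large.

**Lemma A.2.** *There are constants $C_*$ and $c$ with the following property. Let $k\ge4$ be even with $\min(b,1/\delta)\ge e^{C_*k}$, and put*

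$$\omega_k=\min\big(\sqrt k\,\delta^{-1/k},\ R^{1-2/k}\big).$$

*Then $b\ge2c\omega_k$, and $|h(z)|\le1$ for $|z|\le c\omega_k$.*

*Proof.* The constants $C$ below depend on neither $k$ nor $C_*$, provided $C_*$ is large. Put $a=\sqrt k\le b/2$ and

$$M=\sum_i|z_i|^{-k}+C_0R^{2-k}.$$

By (A.2),

$$|h_j|\le Mb^{k-j}\quad(j\ge k),\qquad b^{-k}\le M. \tag{A.4}$$

The two bounds in (A.3) imply $\sup_{[-a,a]}|F_1|\le C(a\delta)^{2/3}\le\frac12e^{-k/2}$. By continuity, $h=\log(1+F_1e^{t^2/2})$ on $[-a,a]$, with the principal logarithm. Therefore

$$\|h\|_{L^2[-a,a]}\le Ca\,e^{k/2}\delta. \tag{A.5}$$

Every polynomial $P$ of degree at most $k$ satisfies

$$\sup_{|z|\le a}|P(z)|\le6^ka^{-1/2}\|P\|_{L^2[-a,a]}.$$

This follows from the Legendre expansion, because the $j$-th Legendre polynomial is bounded by $3^j$ on the unit disc.

Apply this inequality to the Taylor polynomial of $h$ of degree $k$. By (A.4), it differs from $h$ on $[-a,a]$ by at most $2Ma^{k+1}/b$. Cauchy's inequality and (A.5) give

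$$|h_j|a^j\le C^k(\delta+Ma^k/b),\qquad j\le k. \tag{A.6}$$

By Lemma A.1(iii), each $z_i$ makes an angle at most $\pi A/(2C_*k)\le\pi/(3k)$ with the real axis. Since $k$ is even, $\operatorname{Re}z_i^{-k}\ge|z_i|^{-k}/2$. Now (A.2) and (A.6), both with $j=k$, yield

$$M\le C^k\big(\delta a^{-k}+R^{2-k}+M/b\big).$$

As $b\ge e^{C_*k}$, the last term can be absorbed on the left. Hence $M\le(C/\omega_k)^k$, and (A.4) gives $b\ge\omega_k/C$.

It follows from (A.6) that $|h_j|a^j\le(Ca/\omega_k)^k$ for $j\le k$. Fix $c$ small. Since $R\ge b$, we have $\omega_k/a\ge e^{C_*}\ge1/c$ for large $C_*$. On $|z|\le c\omega_k$, the terms with $j\le k$ thus sum to at most $k(Cc)^k\le1/2$. By (A.4), the other terms sum to at most $M(c\omega_k)^k\le1/2$. □

**Proof of Theorem 3.1.** We first choose $k$. Put $\beta_\ell=L^{1-1/\ell}$ and

$$\ell_*=\max\{1,\lfloor(\log L)/(20C_*)\rfloor\}.$$

Let $\ell$ be the largest integer in $[1,\ell_*]$ with $\beta_\ell<\Omega$. It exists because $\beta_1=1<\Omega$. Set $k=2\ell+2$.

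By (1.3), $\ell m^{1/k}\ge\Omega$. Moreover, either $\beta_{\ell+1}\ge\Omega$, or $\ell=\ell_*$ and $\beta_{\ell+1}\ge e^{-20C_*}L$. Since $R^{2-4/k}\ge c_1^2\beta_{\ell+1}$, we obtain $\omega_k^2\ge c\Omega$.

We check that Lemma A.2 applies. It applies to $k=4$ when $m_0$ is large. If $\ell\ge2$, then $m^{1/4}\ge\Omega>L^{1/2}$, so the case $k=4$ gives $b\ge cL^{1/4}$. Thus $\min(b,1/\delta)\ge L^{1/5}\ge e^{C_*k}$, as required.

Consequently $|h|\le1$ on a disc of radius $\omega\le R$, where $\omega^2\ge c\Omega$ and $\omega\ge2$. Let $j_0=\lfloor q\rfloor$. For $|t|\le\omega/2$, the Taylor remainder of $h$ after degree $j_0$ is at most $2(|t|/\omega)^{j_0+1}$. By (A.5) with $k=4$, $\|h\|_{L^2[-1,1]}\le C\delta$. So $|h_j|\le C(\delta+\omega^{-j_0-1})$ for $j\le j_0$, and

$$|h(t)|\le C(\delta+\omega^{-q})(1+t^2)^{q/2},\qquad|t|\le\omega/2 .$$

On this interval $|F|\ge e^{-1-R^2/2}$. Dividing Lemma A.1(ii) by $F$ and using Lemma A.1(i), we get

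$$\mathcal F\varphi(t)=\mathcal F\varphi_0(t)e^{-h(t)}+O(n^{-1/16}). \tag{A.7}$$

The frequencies $|t|\le\omega/2$ therefore contribute at most

$$C\rho^2(\delta+\omega^{-q})^2+Cn^{-1/8}R^{2s+1}$$

to the squared error. The other frequencies contribute at most $C\rho^2\omega^{-2q}$. The sum is at most $C\psi_{n,m}$. □

**Proof of the upper bounds in Proposition 4.5.** The same reductions apply, and we take $A\ge v$. Now $|G_0|\ge n^{-1/16}$ on the whole disc $|z|\le R$. So there are no zeros $z_i$, and (A.2) reads $|h_j|\le C_0R^{2-j}$.

Let $j_0=\lceil q\rceil+2$. As above, $|h_j|\le C(\delta+R^{1-j_0})$ for $j\le j_0$. For $|t|\le cR$ with $c$ small, it follows that

$$|h(t)|\le C(\delta+R^{-q})(1+|t|)^{j_0+1},$$

$$|h(t)|\le|h_1t|+|h_2|t^2+2C_0|t|^3/R\le1+vt^2/4 .$$

Thus (A.7) holds on this interval, and $|\mathcal F\varphi_0(e^{-h}-1)|\le e^{1-vt^2/4}|h|$ there. Integrate, and use the Sobolev bound for $|t|>cR$. This gives $C(\delta^2+L^{-q})$. The proof of Theorem 3.2(ii) is unchanged. □

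### A.2 The least favourable pair

**Proposition A.3.** *There are constants $D,A_0,\rho_0,n_0$, depending only on $p$ and $s$, with the following property. If $A\ge A_0$, $\rho\ge\rho_0$, $n\ge n_0$ and $\Omega\le L/D$, then there is a close pair with $\theta_0\in\Theta_0$ and separation at least $c\Omega^{-q}$.*

We choose $D$ large, and then $n_0$ large. Until the last line of the proof, the constants $c$ and $C$ do not depend on $D$.

Let $\ell$ attain the inner minimum in (1.3). Then

$$\ell m^{1/(2\ell+2)}\le\Omega,\qquad L^{1-1/\ell}\le\Omega .$$

In particular $\ell\le\log L$ and $m\le L^{2\ell+2}\le n$.

Put $K=\lceil D\Omega\rceil$ and $T=16\sqrt L$. We shall choose $\zeta>0$ with $3.5\le2K/\zeta^2\le3.75$. Then $D\Omega/2\le\zeta^2\le2D\Omega$ and $T\ge10\zeta$. Define

$$a_j=\zeta^2\Big(1+\frac j{100K}\Big),\qquad V(z)=e^{-z^2/2}\prod_{j=1}^K\Big(1-\frac{z^2}{a_j}\Big),\qquad I=\{t\in\mathbb R:3.5\le t^2/\zeta^2\le10\}.$$

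The function $V$ has only real zeros. The next lemma shows that it can also carry a fixed amount of Sobolev energy on $I$.

**Lemma A.4.** *For real $t$ and $y$,*

$$\frac{|V(t+iy)|}{V(iy)}\le\begin{cases}e^{-t^2/120},&t\notin I,\\[2pt]|V(t)|\,e^{-c\min(y^2,\zeta^2)},&t\in I.\end{cases} \tag{A.8}$$

*Moreover, $\zeta$ can be chosen so that*

$$\int_I|t|^{2p}V(t)^2dt=1,\qquad\int_I|V(t)|dt\le C\zeta^{-p}. \tag{A.9}$$

*Proof.* For one factor, put $u=t^2/a_j$ and $\nu=(1+y^2/a_j)^{-1}\in(0,1]$. Its squared ratio is

$$S=\frac{|1-(t+iy)^2/a_j|^2}{(1+y^2/a_j)^2}=1+2u\nu+(u^2-4u)\nu^2 .$$

If $u\le3$, then $S\le4/(4-u)$, and convexity gives $\frac12\log S\le u(\log2)/3$. If $u\ge3$, then

$$(u-1)^2-S=(1-\nu)\,u\,\{2+(u-4)(1+\nu)\}\ge0. \tag{A.10}$$

For $t\notin I$ we have $u\le3.5$ or $u\ge9.9$. Since $\log(u-1)\le0.262u$ on $[3,3.5]\cup[9.9,\infty)$, we get $\frac12\log S\le0.262u$ in every case. The first bound in (A.8) follows from $0.262\times1.875-\frac12<-\frac1{120}$.

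For $t\in I$ we have $3.46\le u\le10$. Then (A.10) gives $S\le(u-1)^2e^{-c(1-\nu)}$. Multiplying over $j$ proves the second bound.

The first integral in (A.9) is continuous in $\zeta$. When $2K/\zeta^2=3.5$, the inequality $\log(u-1)\le0.28u$ gives $|V(t)|\le e^{-t^2/100}$ on $I$. The integral is then below one. When $2K/\zeta^2=3.75$ and $4.6\le t^2/\zeta^2\le4.7$, we have

$$\log|V(t)|\ge\zeta^2(1.875\log3.55-2.35)>0.$$

The integral then exceeds one. Choose an intermediate $\zeta$ at which it equals one.

Let $V_*=|V(t_*)|$ be the maximum of $|V|$ on the positive half of $I$. Then $V_*\ge c\zeta^{-p-1/2}$, while $|V|\le e^{-c\zeta^2}$ at the endpoints. So $t_*$ is interior. On this interval,

$$(\log|V|)''=-1-\sum_j\{(t-\sqrt{a_j})^{-2}+(t+\sqrt{a_j})^{-2}\}\in[-C,-1].$$

Hence $V_*e^{-C(t-t_*)^2}\le|V(t)|\le V_*e^{-(t-t_*)^2/2}$. The lower bound gives $V_*\le C\zeta^{-p}$, and the upper bound completes (A.9). □

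**The transferred factor.** Let

$$W_\ell(w)=(1-w)\exp\Big(\sum_{j=1}^\ell\frac{w^j}j\Big)$$

be the Weierstrass factor. It satisfies $|W_\ell(w)-1|\le|w|^{\ell+1}$ for $|w|\le1$ (Rudin, 1987, Lemma 15.8). With $\xi_\pm=\zeta^2\pm i$, define on $|\operatorname{Im}z|\le T/2$

$$w_\pm(z)=\frac{z^2(T^2+\xi_\pm)}{\xi_\pm(T^2+z^2)},\qquad B(z)=\Big(1-\frac{z^2}{\xi_+}\Big)\Big(1-\frac{z^2}{\xi_-}\Big),$$

$$Q(z)=\sum_{j=1}^\ell\frac{w_+^j+w_-^j}j-2\log\Big(1+\frac{z^2}{T^2}\Big).$$

Since $1-w_\pm=(1-z^2/\xi_\pm)/(1+z^2/T^2)$, we have

$$W:=W_\ell(w_+)W_\ell(w_-)=Be^Q .$$

The functions $B$ and $Q$ are even, and real on both axes.

In the strip, $|T^2+z^2|\ge\max(|z|^2,3T^2/4)$. Therefore

$$|w_\pm|\le\frac{2\min(|z|^2,T^2)}{\zeta^2},\qquad\sum_{j=1}^\ell|w_\pm|^j\le2\Big(\frac{2T^{2-2/\ell}}{\zeta^2}\Big)^\ell\min(|z|^2,T^2).$$

Here $T^{2-2/\ell}\le256\,\Omega$; this is where the bound $L^{1-1/\ell}\le\Omega$ is used. Apply Cauchy's inequalities to the sum in $Q$, and differentiate the logarithm directly. For $\eta=C/D$ we obtain

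$$\sum_{j=1}^\ell|w_\pm|^j\le\eta|z|^2\quad(|\operatorname{Im}z|\le T/2),\qquad|Q''|\le\eta,\ \ |Q^{(4)}|\le\frac\eta{T^2}\quad(|\operatorname{Im}z|\le T/4). \tag{A.11}$$

For real $t\ne0$, $|\arg w_\pm(t)|\le\zeta^{-2}\le1/\ell$. So the powers $w_\pm^j$ in $Q$ have nonnegative real part, and

$$e^{-Q(t)}\le(1+t^2/T^2)^2. \tag{A.12}$$

Because $Q'(iy)$ is purely imaginary,

$$\operatorname{Re}\{Q(t+iy)-Q(iy)\}=\int_0^t(t-x)\operatorname{Re}Q''(x+iy)\,dx.$$

Also, $Q'''$ is real on the real axis. Hence, for $|y|\le T/4$,

$$\begin{aligned}|\operatorname{Re}\{Q(t+iy)-Q(iy)\}|&\le\eta t^2/2,\\|\operatorname{Re}\{Q(t+iy)-Q(iy)\}-Q(t)|&\le\eta t^2\min(1,y^2/T^2).\end{aligned} \tag{A.13}$$

Let $g_0,g_1,g_2$ be the real, even inverse Fourier transforms of

$$\Psi_0=VB,\qquad\Psi_1=Ve^{-Q},\qquad\Psi_2=e^{-z^2/2}Be^Q .$$

By construction, $\Psi_1\Psi_2=\Psi_0e^{-z^2/2}$.

**Lemma A.5.** *The function $g_0$ is a probability density, and $\mathcal Fg_0=\Psi_0$ on $\mathbb C$. For $j=1,2$, the function $g_j$ is integrable, has integral one, and satisfies $g_j(x)\ge-n^{-3}e^{-|x|}$. Also $|g_2(x)|\le n^{-3}e^{-|x|}$ for $|x|\ge T/2$.*

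*Proof.* Let $\Psi$ be one of the three functions and $g$ its inverse transform. We take $y\in\mathbb R$ for $\Psi_0$, and $|y|\le T/4$ otherwise. Put

$$\Lambda(y)=\log\Psi(iy),\qquad U_y(t)=e^{-it\Lambda'(y)}\,\Psi(t-iy)/\Psi(iy).$$

The second derivative of $\log(1+y^2/a_j)$ lies in $[-1/(4a_j),2/a_j]$. The factors $B$ and $e^{\pm Q}$ contribute $O(\zeta^{-2}+\eta)$ to $\Lambda''$. Thus $\frac12\le\Lambda''\le5$, and $\Lambda''\le2$ for $\Psi_2$.

The zeros of $B$ have real part at least $\zeta$ in modulus, so $|B(t+iy)|/B(iy)\le(1+|t|/\zeta)^4$. Combining this with (A.8), (A.12) and (A.13) gives

$$|U_y(t)|\le Ce^{-t^2/200}+C|V(t)|1_I(t). \tag{A.14}$$

For $\Psi_1$ and $t\in I$, we used the second line of (A.13). Its right side is at most $10\eta\min(y^2,\zeta^2)$, which is absorbed by the exponential factor in (A.8).

On $|\operatorname{Re}z|\le\zeta/2$, the third derivatives of the logarithms of the polynomial factors sum to $O(K/\zeta^3)=O(1/\zeta)$. Hence

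$$\log U_y(t)=-\Lambda''(y)t^2/2+O(|t|^3/\zeta+\eta t^2),\qquad|t|\le\zeta/2 .$$

With (A.9) and (A.14), this shows that

$$\int U_y(t)\,dt-\sqrt{2\pi/\Lambda''(y)}\longrightarrow0\qquad\text{as }D\to\infty,$$

uniformly in $y$, $n$ and $m$. For large $D$ the integral is therefore positive.

Shifting the contour in the inversion formula gives

$$g(\Lambda'(y))=\frac{e^{\Lambda(y)-y\Lambda'(y)}}{2\pi}\int U_y(t)\,dt>0,\qquad|g(x)|\le Ce^{\Lambda(y)-yx}.$$

The second bound makes $g$ integrable, with integral $\Psi(0)=1$. For $\Psi_0$, the derivative $\Lambda'$ maps onto $\mathbb R$. So $g_0$ is positive and has all exponential moments.

In the other two cases, $g$ is positive on $|x|\le x_T:=\Lambda'(T/4)\le5T/4$. We have $\Lambda(y)-y\Lambda'(y)\le-y^2/4$, and $(T/4)^2/4=4L$. For $|x|\ge x_T$ and large $n$, it follows that

$$|g(x)|\le Ce^{-4L-(|x|-x_T)}\le n^{-3}e^{-|x|}.$$

For $\Psi_2$ we have $x_T\le T/2$. □

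**Proof of Proposition A.3.** Let $\bar g$ be the convolution of $\gamma$ with the Laplace density $e^{-|x|}/2$. Then $\bar g(x)\ge e^{-|x|}/5$ and $\mathcal F\bar g(t)=e^{-t^2/2}/(1+t^2)$. Define

$$\varphi_0=g_0,\qquad f_0=\gamma,\qquad\varphi_1=\frac{g_1+n^{-2}\bar g}{1+n^{-2}},\qquad f_1=\frac{g_2+n^{-2}\bar g}{1+n^{-2}}.$$

By Lemma A.5, these are probability densities. We verify the required properties in turn.

*Sobolev bound.* By (A.12), both $|\Psi_0|$ and $|\Psi_1|$ are at most $(1+t^2/\zeta^2)^2|V(t)|$ on $\mathbb R$. By (A.8) and (A.9), $\|\varphi_0\|_p$ and $\|\varphi_1\|_p$ are bounded by a constant $\rho_0$.

*Assumption 2.2.* Part (i) holds because $\Psi_0(iy)\le e^{3y^2}$. The region of part (ii) lies in $|\operatorname{Im}z|\ge1$, so consider such $z$.

If $|z|^2\le\zeta^2/2$, apply the bound $|1-w|\ge e^{-2|w|}$, valid for $|w|\le1/2$, to each factor. This gives $|\Psi_0(z)|\ge e^{-C|z|^2}$.

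Suppose $|z|^2>\zeta^2/2$. The points $a_j$ have spacing $\sigma=\zeta^2/(100K)\le1$, and $|a_j-z^2|\ge|\operatorname{Im}z|^2\ge1$. The $j$-th nearest of them to $z^2$ is thus at distance at least $\max\{1,(j-1)\sigma/2\}\ge j\sigma/4$. Consequently

$$\prod_j|1-z^2/a_j|\ge\frac{K!\,(\sigma/4)^K}{(1.01\zeta^2)^K}\ge(404e)^{-K}.$$

The zeros of $B$ lie in $|\operatorname{Im}z|\le1/2$, so $|B(z)|\ge1/\{16(\zeta^4+1)\}$. Since $K\le4|z|^2$, we again get $|\Psi_0(z)|\ge e^{-C|z|^2}$. Hence $\theta_0\in\Theta_0$ for $A\ge A_0$.

*Link condition.* On the real line $|Q(t)|\le\eta t^2/2$. If $t^2\le\zeta^2/2$, then $|\log B(t)|\le4t^2/\zeta^2$. Otherwise $(\zeta^4+1)^{-1}\le B(t)\le e^{2t^2/\zeta^2}$. Hence $|\log W(t)|\le t^2/4$ for large $D$, and $f_1$ satisfies (2.1).

*The contaminated sample.* We have $g_1\star g_2=\gamma\star g_0$ exactly. The densities $\varphi_1$ and $f_1$ differ from $g_1$ and $g_2$ by $O(n^{-2})$ in $L^1$. Therefore

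$$H^2(f_0\star\varphi_0,f_1\star\varphi_1)\le Cn^{-2}.$$

*The error sample.* Let $Z$ be standard normal. Shifting the contour by $-ix$ gives

$$g_2(x)=\gamma(x)\,\mathbb E\,W(Z-ix),\qquad|x|\le T/2.$$

By (A.11), $|W_\ell(w_\pm)|\le e^{2\eta|z|^2}$. Treating $|w_\pm|\le1$ and $|w_\pm|>1$ separately, we also get $|W_\ell(w_\pm)-1|\le3|w_\pm|^{\ell+1}e^{\eta|z|^2}$. Thus

$$|W(z)-1|\le6\,(2|z|^2/\zeta^2)^{\ell+1}e^{3\eta|z|^2}.$$

Let $k=2\ell+2$, and let $\Xi$ be chi-square with two degrees of freedom. Then $\mathbb E\,\Xi^ke^{\Xi/4}=2\cdot4^kk!$. For $6\eta\le1/4$, Jensen's inequality gives

$$\int_{|x|\le T/2}\frac{(g_2-\gamma)^2}\gamma\le36\Big(\frac2{\zeta^2}\Big)^k\mathbb E\,\Xi^ke^{\Xi/4}\le72\Big(\frac{8k}{\zeta^2}\Big)^k\le\frac{72\,(64/D)^4}m .$$

The last step uses $\zeta^2\ge D\ell m^{1/k}/2$ and $4\le k\le4\ell$.

Outside $[-T/2,T/2]$, both $|g_2|$ and $\gamma$ have integral $O(n^{-3})$. Moreover $\|f_1-\max(g_2,0)\|_{L^1}\le Cn^{-2}$. Hence

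$$H^2(f_0,f_1)\le CD^{-4}m^{-1}+Cn^{-2}.$$

Since $m\le n$, the two pairs are close when $D$ and $n_0$ are large.

*Separation.* On $I$ we have $B\ge6$, while $e^{-Q}\le1.21$ by (A.12). So $|\Psi_0-\Psi_1|\ge4|V|$ there, and (A.9) gives $\|g_0^{(s)}-g_1^{(s)}\|\ge c\zeta^{-q}$. Replacing $g_1$ by $\varphi_1$ changes this norm by $O(n^{-2})$, which is negligible because $\zeta^2\le2L$. The separation is therefore at least $c(2D\Omega)^{-q}$. □
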